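# Convergence to a Local Maximum of the Stochastic EM Algorithm for Bayesian Mixtures of Deformable Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allassonnière and Kuhn estimate mixtures of deformable templates by a stochastic EM algorithm whose simulation step uses auxiliary Markov chains of length $J_k\to\infty$. For known noise variances, and under an unverified compactness assumption, they prove that the iterates approach the set of critical points of the posterior density. We prove that the same algorithm converges almost surely to a single point, and that this point is a nondegenerate local maximum. With Gaussian kernels, a fine enough pixel grid and at least twice as many images as parameters, this holds for all hyper-parameters and almost every data set. With any bounded kernel and any data set, it holds after an arbitrarily small random perturbation of the hyper-parameters. The sequence $J_k$ may grow arbitrarily slowly. If it is a large constant $J$, the iterates converge with high probability to a point within $O(1/J)$ of a local maximum. The compactness assumption is not needed, and a variant of the algorithm also estimates the variances.

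**Keywords.** Stochastic approximation, deformable templates, mixture models, MAP estimation, saddle points, Morse functions.

**AMS.** 60J22, 62F10, 62F15, 62L20, 62M40.

## 1. Introduction

In Computational Anatomy, a population of images is summarised by a few templates and by the laws of the deformations acting on them. Allassonnière, Amit and Trouvé [1] expressed this as a Bayesian mixture model in which deformations and labels are hidden. Allassonnière and Kuhn [2] proposed to approximate its maximum a posteriori (MAP) estimator by a version of the stochastic approximation EM (SAEM) algorithm [9, 14]. To let images move between components, they draw the labels with weights estimated from one auxiliary Markov chain per component.

Their main theorem states that the distance from the iterates to the critical set tends to zero. It requires known variances, chain lengths $J_k\to\infty$, and an assumption (A2) that the critical set lies in a level set of the Lyapunov function. The one-component theorem [3] has a conclusion of the same type. Such a conclusion allows the iterates to oscillate or to approach a saddle point. This matters for mixtures: if the components share their prior, every critical point of the model restricted to identical components is critical for the full model.

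General results do not close this gap. Delyon, Lavielle and Moulines [9] reach local maxima, but with exact simulation and under nondegeneracy assumptions on the likelihood. For biased simulation, Tadić and Doucet [21] and Gruffaz, Kim, Durmus and Gardner [10] bound the asymptotic distance of bounded trajectories to the critical set, without distinguishing maxima from saddles. The non-convergence theorems of Pemantle [16], Brandière and Duflo [6] and Raimond and Tarrès [19] allow square-summable remainders. Here the remainder is only bounded by $C/J_k$, and it need not vanish when $J_k$ is constant, as in the experiments of [2]. Smooth non-autonomous fields are treated in [5]. The recent theorem of Qiu, Ma, Milzarek and Zhang [18] needs differentiable sample maps and an initial point with a density, which an accept–reject sampler started from a given point does not provide.

Our goal is to prove convergence to a local maximum for the algorithm of [2] itself. There are two main ingredients.

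* The bias of the simulation step is $O(1/J)$ in Lipschitz norm as a function of the parameter. This lets the iterates leave saddle points even when the bias is much larger than their random fluctuations.
* For almost every data set, all critical points of the posterior are nondegenerate. This includes the points where components coincide and the model is not locally identifiable. Nondegeneracy for generic data has been studied for another estimator, the nonparametric maximum likelihood estimator of Gaussian location mixtures [11, 17].

Section 2 recalls the model and Section 3 the algorithm. Section 4 states the results, which are proved in Sections 5 to 7. Section 8 discusses their limits.

## 2. The observation model

### 2.1. Templates and deformations

We observe images $\mathbf y=(y_1,\dots,y_n)$, $y_i\in\mathbb R^\Lambda$, at distinct pixel locations $x_u\in\mathbb R^2$, $u\in\Lambda$. Given kernels $K_p,K_g$ and landmarks $x_{p,j},x_{g,j}$, templates and deformations are
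$$I_\alpha(x)=\sum_{j=1}^{k_p}K_p(x,x_{p,j})\alpha^j,\qquad z_\beta(x)=\sum_{j=1}^{k_g}K_g(x,x_{g,j})\beta^j,$$
with $\alpha\in\mathbb R^{k_p}$ and $\beta\in(\mathbb R^2)^{k_g}$. The matrix $K^\beta$ is defined by $(K^\beta\alpha)(u)=I_\alpha(x_u-z_\beta(x_u))$.

The kernel $K_p$ is always bounded and Borel, so $K^\beta$ is bounded uniformly in $\beta$. Some results concern the usual choice:

**(G)** The kernels are Gaussian, with widths $\sigma_p$ and $\sigma_g$, and the landmarks of each family are distinct.

### 2.2. The mixture

Write $N_\Gamma$ for the density of $\mathcal N(0,\Gamma)$, and $G_\sigma$ for that of $\mathcal N(0,\sigma^2\mathrm{Id})$ on $\mathbb R^\Lambda$. Component $t\in\{1,\dots,\tau_m\}$ has weight $\rho_t>0$ and parameter $\theta_t=(\alpha_t,\sigma_t^2,\Gamma_t)$. Image $i$ has label $\tau_i=t$ with probability $\rho_t$. Given this label, $\beta_i\sim N_{\Gamma_t}$ and $y_i$ has density $G_{\sigma_t}(\cdot-K^{\beta_i}\alpha_t)$. With $\eta=(\rho_t,\theta_t)_t$, the density of one image is therefore
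$$q_\eta=\sum_t\rho_tf_{\theta_t},\qquad f_\theta(y)=\int G_\sigma(y-K^\beta\alpha)N_\Gamma(\beta)\,d\beta .$$
The variances are either all fixed, as in the theorem of [2], or all estimated. We denote by $d$ the number of free coordinates of $\eta$, and differentiate only in these coordinates. No bound is imposed on $\alpha_t$.

### 2.3. The Bayesian approach

The prior of [1, 2] is proportional to $\prod_t\nu(\rho_t,\theta_t)$, where
$$\log\nu(\rho,\theta)=a_\rho\log\rho-\tfrac12(\alpha-\mu_p)^T\Sigma_p^{-1}(\alpha-\mu_p)-\tfrac{a_p}2\Big(\frac{\sigma_0^2}{\sigma^2}+\log\sigma^2\Big)-\tfrac{a_g}2\big(\operatorname{tr}(\Gamma^{-1}\Sigma_g)+\log\det\Gamma\big).$$
Here $a_\rho,a_p,a_g,\sigma_0^2>0$, and $\Sigma_p,\Sigma_g$ are positive definite. Except in Theorem 4.3(a), the hyper-parameters may depend on $t$; we omit this from the notation. Up to a constant, the log-posterior is
$$l(\eta)=\sum_i\log q_\eta(y_i)+\sum_t\log\nu(\rho_t,\theta_t).$$
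Let $l_c(\eta)$ be the complete log-posterior, which also depends on $(\boldsymbol\beta,\boldsymbol\tau)=(\beta_i,\tau_i)_i$. Let $\mathbb E_\eta$ be the expectation over these variables given $\mathbf y$ and $\eta$.

The integrand defining $f_\theta(y)$ extends holomorphically in $(\theta,y)$, with a locally uniform Gaussian bound in $\beta$. Hence $l$ is real analytic in $(\eta,\mathbf y)$. The bound $f_\theta\le(2\pi\sigma^2)^{-|\Lambda|/2}$ and the form of $\nu$ show that the sets $\{l\ge c\}$ are compact.

A critical point is a *strict saddle* if $\nabla^2l$ has a positive eigenvalue there. The function $l$ is *Morse* if $\nabla^2l$ is invertible at every critical point. In that case each critical point is either a strict saddle or a nondegenerate local maximum.

## 3. Parameter estimation by stochastic EM

### 3.1. The simulation step

For image $i$ and component $t$, let $\Pi_{\eta,i,t}$ be one sweep of the hybrid Gibbs sampler of [2]. Each coordinate of the current deformation $\xi$ is proposed in turn from its conditional law under $N_{\Gamma_t}$. The resulting vector $\xi'$ is accepted with probability
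$$1\wedge\frac{G_{\sigma_t}(y_i-K^{\xi'}\alpha_t)}{G_{\sigma_t}(y_i-K^{\xi}\alpha_t)}.$$
The invariant law $\pi_{\eta,i,t}$ is that of $\beta_i$ given $y_i$ and $\tau_i=t$.

Fix starting points $\xi_0$ and $\beta_{0,i}$. The simulation step with parameter $\eta$ and length $J$ does the following, independently for each $i$.

1. Independently for each $t$, run a chain $\xi^{(1)},\dots,\xi^{(J)}$ with kernel $\Pi_{\eta,i,t}$ from $\xi_0$, and set
$$H_{i,t}=\frac1J\sum_{j=1}^J\frac1{\rho_tG_{\sigma_t}(y_i-K^{\xi^{(j)}}\alpha_t)}.$$
2. Draw $\tau_i=t$ with probability proportional to $1/H_{i,t}$.
3. Draw $\beta_i$ from $\Pi_{\eta,i,\tau_i}^J(\beta_{0,i},\cdot)$.

We write $\mathbb E^J_\eta$ for the corresponding expectation.

### 3.2. Statistics and maximisation step

The statistic $S_\eta(\boldsymbol\beta,\boldsymbol\tau)$ has the following entries, where the sums run over the $i$ with $\tau_i=t$:
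$$S_{0,t}=\sum1,\qquad S_{1,t}=\sigma_t^{-2}\sum(K^{\beta_i})^Ty_i,\qquad S_{2,t}=\sigma_t^{-2}\sum(K^{\beta_i})^TK^{\beta_i},$$
$$S_{3,t}=\sum\beta_i\beta_i^T,\qquad S_{4,t}=\sum|y_i-K^{\beta_i}\alpha_t|^2 .$$
It takes values in the closed convex set
$$\mathcal S=\Big\{s:\ s_{0,t},s_{4,t}\ge0,\ \ s_{2,t},s_{3,t}\succeq0,\ \ \sum_ts_{0,t}=n\Big\}.$$
Define $\hat\eta(s)$ by $\rho_t\propto s_{0,t}+a_\rho$ and
$$\alpha_t=(s_{2,t}+\Sigma_p^{-1})^{-1}(s_{1,t}+\Sigma_p^{-1}\mu_p),\qquad\Gamma_t=\frac{s_{3,t}+a_g\Sigma_g}{s_{0,t}+a_g},\qquad\sigma_t^2=\frac{s_{4,t}+a_p\sigma_0^2}{|\Lambda|s_{0,t}+a_p}.\tag{3.1}$$
This map is a smooth submersion on a neighbourhood of $\mathcal S$ in its affine hull.

With fixed variances, $S_4$ and the last formula are omitted. We then have the updates of [2], up to a constant rescaling of $S_1$ and $S_2$. With estimated variances, the dependence of $S_\eta$ on the current parameter is a modification of [2]. It avoids a joint maximisation in $(\alpha_t,\sigma_t^2)$.

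### 3.3. Truncation on random boundaries

Let $\mathcal K_0\subset\mathcal K_1\subset\cdots$ be compact subsets of $\mathcal S$ such that every compact subset of $\mathcal S$ lies in one of them. Let $(\Delta_k)$ and $(J_k)$ be deterministic, and start from $s_0\in\mathcal K_0$, $\kappa_0=0$. At iteration $k$, simulate $(\boldsymbol\beta_k,\boldsymbol\tau_k)$ with parameter $\eta_{k-1}=\hat\eta(s_{k-1})$ and length $J_k$, and put
$$\bar s_k=s_{k-1}+\Delta_k\big(S_{\eta_{k-1}}(\boldsymbol\beta_k,\boldsymbol\tau_k)-s_{k-1}\big).$$
If $\bar s_k\in\mathcal K_{\kappa_{k-1}}$, set $s_k=\bar s_k$ and $\kappa_k=\kappa_{k-1}$. Otherwise a *truncation* occurs: $s_k$ is chosen in $\mathcal K_0$ and $\kappa_k=\kappa_{k-1}+1$.

## 4. Convergence theorems

We use two assumptions. The first is empty when the variances are fixed.

**(A0)** If the variances are estimated, then (G) holds, the landmarks $x_{g,j}$ are not collinear, and the grey levels $y_i(u)$ are not all equal.

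**(A1)** $0<\Delta_k\le1$, $\sum\Delta_k=\infty$ and $\sum\Delta_k^2<\infty$.

We begin with the general tool that will exclude saddles. Its perturbations $g_k$ need a small Lipschitz constant, but need not tend to zero.

**Theorem 4.1.** *Assume (A1). Let $A$ be a square matrix, and let $\phi\neq0$ be a linear form with $\phi A=\lambda\phi$, $\lambda>0$. For all $c_1,C_1>0$ there is $\epsilon=\epsilon(A,\phi,c_1,C_1)>0$ with the following property.*

*Let $\mathcal B$ be a bounded Borel set, $g_k$ deterministic maps, and $(X_k,e_k)$ a process adapted to $(\mathcal F_k)$. Suppose that for all $k$ beyond a fixed index, $g_k$ is $\epsilon$-Lipschitz on $\mathcal B$ and, on $\{X_{k-1}\in\mathcal B\}$,*
$$\mathbb E[e_k|\mathcal F_{k-1}]=0,\qquad\mathbb E[|e_k|^4|\mathcal F_{k-1}]\le C_1,\qquad\mathbb E[\phi(e_k)^2|\mathcal F_{k-1}]\ge c_1 .$$
*Then the event that, for all large $k$, $X_k\in\mathcal B$ and*
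$$X_k=X_{k-1}+\Delta_k\big(AX_{k-1}+g_k(X_{k-1})+e_k\big)\tag{4.1}$$
*has probability zero.*

The next theorem describes the trajectories of the algorithm.

**Theorem 4.2.** *Assume (A0) and (A1), and fix any initialisation.*

*(i) If $J_k\to\infty$, then almost surely there are finitely many truncations, $(\eta_k)$ stays in a compact set, $l(\eta_k)$ converges and $\nabla l(\eta_k)\to0$. The probability that $(\eta_k)$ converges to a strict saddle is zero.*

*(ii) If $J_k\to\infty$ and $l$ is Morse, then $\eta_k$ converges almost surely to a nondegenerate local maximum $\eta_\infty$ of $l$. If moreover $\Delta_k\asymp k^{-a}$ with $1/2<a<1$, and $J_k\ge ck^b$ with $b,c>0$, then*
$$|\eta_k-\eta_\infty|=O_{\mathbb P}(k^{-a/2}+k^{-b}).$$

*(iii) If $l$ is Morse, then for each $\varepsilon>0$ there are $J_\varepsilon$ and $C_\varepsilon$ with the following property. When $J_k\equiv J\ge J_\varepsilon$, with probability at least $1-\varepsilon$ the sequence $(\eta_k)$ converges, and its limit is within $C_\varepsilon/J$ of a nondegenerate local maximum of $l$.*

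For fixed variances, the first sentence of (i) is the conclusion of the main theorem of [2], obtained without (A2). The Morse condition in (ii) and (iii) is supplied by the following result.

**Theorem 4.3.**

*(a) Assume (G), a prior common to all components, and $n\ge2d$. Assume also one of the following:*

* *the pixels form a product grid with at least $N_0$ points per side, where $N_0$ depends only on $k_p$ and $k_g$;*
* *$|\Lambda|>2(k_p+2k_g)$, and $(x_u)_{u\in\Lambda}$ lies outside a Lebesgue-null set determined by the kernels and landmarks.*

*Then, for every value of the hyper-parameters, $l$ is Morse for Lebesgue-almost every $\mathbf y$.*

*(b) For any bounded kernel, any pixel set, any $n$ and any $\mathbf y$, the function $l$ is Morse for Lebesgue-almost every choice of the component-wise hyper-parameters $(a_{\rho,t},\mu_{p,t},\sigma^2_{0,t},\Sigma_{g,t})_t$.*

Combining the two theorems gives our main result.

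**Corollary 4.4.** *Assume (A0), (A1) and $J_k\to\infty$. For almost every data set in the setting of Theorem 4.3(a), and for almost every choice of hyper-parameters in the setting of Theorem 4.3(b), the algorithm converges almost surely, from every initialisation, to a nondegenerate local maximum of the posterior density.*

In case (a), the exceptional data sets have probability zero whenever the images have a joint density, whether or not the model is correct.

## 5. Proof of Theorem 4.1

We compare two independent continuations of the same past. Comparing two trajectories near a saddle is an idea used in [13], and the final zero–one argument is classical [16].

We may work on the canonical space of $(X_k,e_k)$ with its natural filtration, since the hypotheses pass to that filtration. Let $\mathcal G_m$ be the event that $X_k\in\mathcal B$ for $k\ge m$ and that (4.1) holds for $k>m$. These events increase with $m$. It is enough to find $p>0$ such that
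$$\mathbb P(\mathcal G_m|\mathcal F_m)^2\le1-p\quad\text{a.s., for infinitely many deterministic }m.\tag{5.1}$$
Indeed, for fixed $m_0$, Lévy's zero–one law then gives $\mathbf 1_{\mathcal G_{m_0}}=\lim_m\mathbb P(\mathcal G_{m_0}|\mathcal F_m)<1$ almost surely.

Fix a large $m$ and condition on $\mathcal F_m$. Take two independent continuations $(X,e)$ and $(X',e')$, and put $Y_k=X_k-X_k'$. Set $\tilde e_k=e_k-e_k'$ if $X_{k-1}$ and $X'_{k-1}$ both lie in $\mathcal B$. Otherwise let $\tilde e_k$ be an independent random sign times a fixed vector outside $\ker\phi$. The $\tilde e_k$ are martingale differences with bounded conditional fourth moments, and the conditional variance of $\phi(\tilde e_k)$ is bounded below.

Choose $\mu\in(0,\lambda)$ which is not the real part of an eigenvalue of $A$. With $P_k(r)=\prod_{m<j\le k}(1+r\Delta_j)$, define
$$N_k=\sum_{m<j\le k}\frac{\Delta_j\tilde e_j}{P_j(\mu)},\qquad N^*=\sup_k|N_k|,\qquad Z=\sum_{k>m}\frac{\Delta_k\phi(\tilde e_k)}{P_k(\lambda)}.$$
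The constants below depend only on $A,\phi,c_1,C_1$.

*Step 1: if both continuations lie in $\mathcal G_m$, then $|Z|\le C\epsilon N^*$.* On this event $Y$ is bounded, $Y_m=0$, and
$$Y_k=Y_{k-1}+\Delta_k(AY_{k-1}+\gamma_k+\tilde e_k),\qquad|\gamma_k|\le\epsilon|Y_{k-1}|.\tag{5.2}$$
Put $B=A-\mu\,\mathrm{Id}$, $\Delta_k'=\Delta_k/(1+\mu\Delta_k)$ and $W_k=Y_k/P_k(\mu)-N_k$. Then $W$ is bounded, $W_m=0$, and
$$W_k=W_{k-1}+\Delta_k'(BW_{k-1}+U_k),\qquad U_k=BN_{k-1}+\gamma_k/P_{k-1}(\mu).$$
Split the space into the stable and unstable subspaces of $B$. In adapted norms, and for $m$ large, $\mathrm{Id}+\Delta_k'B$ contracts the first by a factor $1-c\Delta_k'$ and expands the second by a factor $1+c\Delta_k'$. Let $U$ be the supremum over $k$ of the norms of the two components of $U_k$.

By induction, the stable component of $W_k$ has norm at most $U/c$. The same bound holds for the unstable component: any excess over $U/c$ would be multiplied by at least $1+c\Delta'_k$ at each step, contradicting boundedness. Hence
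$$\sup|W_k|\le C\big(N^*+\epsilon\sup|W_k|\big).$$
For small $\epsilon$ this gives $|Y_k|\le CN^*P_k(\mu)$.

Now apply $\phi$ to (5.2), divide by $P_k(\lambda)$ and sum over $k$. Since $\phi(Y_k)/P_k(\lambda)\to0$,
$$|Z|\le C\epsilon N^*\sum_{k>m}\frac{\Delta_kP_{k-1}(\mu)}{P_k(\lambda)}=\frac{C\epsilon N^*}{\lambda-\mu}.$$
The last equality follows by telescoping $P_k(\mu)/P_k(\lambda)$.

*Step 2: choice of $m$.* The numbers $a_m=\sum_{k>m}\Delta_k^2/P_k(\mu)^2$ are positive and tend to zero. So infinitely many $m$ satisfy $a_m\ge a_{m'}$ for all $m'\ge m$. Take such an $m$, and let $m'$ be the first index with $P_{m'}(\mu)\ge2$. Then
$$a_m\le\sum_{m<k\le m'}\Delta_k^2+\frac{a_{m'}}4,\qquad\text{so}\qquad\sum_{m<k\le m'}\Delta_k^2\ge\frac34a_m .$$
For $k\le m'$ we have $P_k(\lambda)\le P_k(\mu)^{\lambda/\mu}\le(2+2\mu)^{\lambda/\mu}$. Therefore $\mathbb EZ^2\ge ca_m$.

The inequalities of Burkholder and Doob give $\mathbb EZ^4\le Ca_m^2$ and $\mathbb E(N^*)^2\le Ca_m$. By the Paley–Zygmund inequality, $\mathbb P(Z^2\ge ca_m/2)\ge2p$ for a constant $p>0$. By Markov's inequality, the bound of Step 1 is smaller than $(ca_m/2)^{1/2}$ outside an event of probability $C\epsilon^2$, which is at most $p$ for small $\epsilon$. So both continuations lie in $\mathcal G_m$ with probability at most $1-p$. This is (5.1). ∎

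## 6. Proof of Theorem 4.2

Let $(\mathcal F_k)$ be the filtration of the algorithm, and put
$$\bar S(\eta)=\mathbb E_\eta S_\eta,\qquad h(s)=\bar S(\hat\eta(s))-s,\qquad b_J(\eta)=\mathbb E^J_\eta S_\eta-\bar S(\eta).$$
Then
$$\bar s_k=s_{k-1}+\Delta_k\big(h(s_{k-1})+b_{J_k}(\eta_{k-1})+e_k\big),\qquad\mathbb E[e_k|\mathcal F_{k-1}]=0.\tag{6.1}$$

### 6.1. The bias of the simulation step

In this subsection $\eta$ ranges over a compact convex set of parameters, on which the constants may depend. For a family $f=(f_\eta)$ of functions on $\mathbb R^{2k_g}$, let
$$\|f_\eta\|_p=\sup_\xi\frac{|f_\eta(\xi)|}{(1+|\xi|)^p},\qquad[f]_p=\sup_\eta\|f_\eta\|_p+\sup_{\eta\ne\eta'}\frac{\|f_\eta-f_{\eta'}\|_p}{|\eta-\eta'|}.$$
For a function of $\eta$ alone we write $[f]$. Fix $i,t$ and abbreviate $\Pi_{\eta,i,t}$ and $\pi_{\eta,i,t}$ to $\Pi_\eta$ and $\pi_\eta$. The first estimate below is the geometric ergodicity established in [2, 3], and the perturbation argument is standard [4].

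**Lemma 6.1.** *For each $p\ge1$ there are $C$ and $\gamma<1$ such that, for all $j\ge0$,*
$$\|(\Pi_\eta^j-\pi_\eta)f\|_p\le C\gamma^j\|f\|_p,\qquad\|(\Pi_\eta-\Pi_{\eta'})f\|_{p+1}\le C|\eta-\eta'|\,\|f\|_p,$$
$$[(\Pi^j-\pi)f]_{p+1}\le C\gamma^j[f]_p,\qquad[\pi f]\le C[f]_p .$$

*Proof.* Since $K^\xi$ is bounded, $G_{\sigma_t}(y_i-K^\xi\alpha_t)$ is bounded above, bounded away from zero and Lipschitz in $\eta$, uniformly in $\xi$. The acceptance probabilities are therefore uniformly Lipschitz in $\eta$ and at least some $a>0$.

Let $|\xi|_\Gamma^2=\xi^T\Gamma_t^{-1}\xi$. Let $p_r$ be the projection along the $r$-th coordinate axis that is orthogonal for this norm. The $r$-th proposal is $p_r\xi$ plus $\zeta_r$ times a unit vector of that axis, where $\zeta_r\sim\mathcal N(0,1)$. A sweep thus increases $|\xi|_\Gamma$ by at most $\sum|\zeta_r|$.

With probability $a^{2k_g}$, independently of the $\zeta_r$, all the uniform variables used for acceptance are below $a$. The output is then $p_{2k_g}\cdots p_1\xi$ plus a nondegenerate Gaussian vector. This product of projections has norm less than one, because a vector whose norm it preserves is orthogonal to every axis. By compactness, we obtain uniformly in $\eta$ a drift inequality
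$$\Pi_\eta|\cdot|_\Gamma^p\le\gamma_0|\cdot|_\Gamma^p+C,\qquad\gamma_0<1,$$
and a minorisation of $\Pi_\eta$ on each bounded set. By Harris' theorem [12], these two properties imply geometric convergence in the norm weighted by $1+|\cdot|^p_\Gamma$, with constants depending only on the drift and minorisation constants. This is the first estimate.

The derivative in $\eta$ of a proposal density is bounded by $C(1+|\xi|)(1+\zeta_r^2)$ times that density. This gives the second estimate for one coordinate update. Each update is bounded for every $\|\cdot\|_p$, so telescoping gives it for a sweep.

Finally, put $D=\Pi_\eta-\Pi_{\eta'}$ and $\bar\Pi^j=\Pi^j-\pi$. Telescoping and $D1=0$ give $\pi_\eta-\pi_{\eta'}=\sum_{m\ge0}\pi_\eta D\bar\Pi_{\eta'}^m$ and
$$\bar\Pi_\eta^j-\bar\Pi_{\eta'}^j=\sum_{m<j}\bar\Pi_\eta^{j-1-m}D\bar\Pi_{\eta'}^m-\sum_{m\ge j}\pi_\eta D\bar\Pi_{\eta'}^m .$$
The last two estimates follow, after increasing $\gamma$. ∎

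**Proposition 6.2.** *Let $f_\eta(\beta,t)$ satisfy $[f(\cdot,t)]_p<\infty$ for each $t$. Then the function*
$$\eta\mapsto(\mathbb E_\eta^J-\mathbb E_\eta)f_\eta(\beta_i,\tau_i)$$
*has norm $[\cdot]$ at most $C/J$. In particular $[b_J]\le C/J$, and every moment of $S_\eta$ under $\mathbb E^J_\eta$ is bounded uniformly in $\eta$ and $J$.*

*Proof.* We first estimate the characteristic function of $H=H_{i,t}$. The mean of its summand under $\pi_\eta$ is $\bar H=1/(\rho_tf_{\theta_t}(y_i))$. Let $g_\eta(\xi)$ be the summand minus $\bar H$, so that $[g]_0\le C$ and $\pi g=0$. For $\omega\in\mathbb R$ put
$$\vartheta=\omega/J,\qquad\varpi=1+|\omega|,\qquad Tf=\Pi(e^{\mathrm i\vartheta g}f).$$
Then $\mathbb E_\eta^Je^{\mathrm i\omega(H-\bar H)}=T_\eta^J1(\xi_0)$.

Since $|T^jf|\le\Pi^j|f|$, we have $\|T_\eta^jf\|_p\le C\|f\|_p$. Since $[e^{\mathrm i\vartheta g}-1]_0\le C|\vartheta|$, Lemma 6.1 gives
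$$\|(T_\eta-\Pi_\eta)f\|_p\le C|\vartheta|\,\|f\|_p,\qquad[(T-\Pi)f]_{p+1}\le C|\vartheta|\,[f]_p .\tag{6.2}$$
The identity $T^m=\Pi^m+\sum_{j<m}\Pi^j(T-\Pi)T^{m-1-j}$ then shows that $T^mf$ is almost constant:
$$\|T_\eta^mf-\pi_\eta T_\eta^mf\|_p\le C(\gamma^m+|\vartheta|)\|f\|_p .\tag{6.3}$$
From (6.2), Lemma 6.1 and $\Pi1=1$ we also have
$$\|(T_\eta-T_{\eta'})1\|_{p+1}\le C|\vartheta||\eta-\eta'|,\qquad\|(T_\eta-T_{\eta'})f\|_{p+1}\le C\varpi|\eta-\eta'|\,\|f\|_p .$$
Write $T_\eta^j-T_{\eta'}^j=\sum_{m<j}T_\eta^{j-1-m}(T_\eta-T_{\eta'})T_{\eta'}^m$, and split $T_{\eta'}^mf$ into a constant and the remainder bounded in (6.3). For $j\le J$ this gives
$$[T^jf]_{p+1}\le C\Big(1+\sum_{m<J}\big(|\vartheta|+\varpi(\gamma^m+|\vartheta|)\big)\Big)[f]_p\le C\varpi^2[f]_p .\tag{6.4}$$

Let $\hat g=\sum_{j\ge1}\Pi^jg$. Then $[\hat g]_2\le C$ and $\hat g-\Pi\hat g=\Pi g$. Hence $T1-1=\mathrm i\vartheta(\hat g-T\hat g)+R$, where
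$$R=\Pi(e^{\mathrm i\vartheta g}-1-\mathrm i\vartheta g)+\mathrm i\vartheta(T-\Pi)\hat g,\qquad[R]_3\le C\vartheta^2 .$$
Applying $T^j$ and summing over $j<J$ gives
$$T^J1-1=\mathrm i\vartheta(\hat g-T^J\hat g)+\sum_{j<J}T^jR.$$
By (6.4),
$$[T^J1(\xi_0)-1]\le C\varpi^4/J.\tag{6.5}$$

Now let $\mathbf H=(H_{i,t})_t$, and let $\bar{\mathbf H}$ be the vector of the corresponding stationary means. Both stay in a fixed compact subset of $(0,\infty)^{\tau_m}$. On this set the weight $H_{i,t}^{-1}/\sum_rH_{i,r}^{-1}$ agrees with a function $\Psi_t\in C_c^\infty(\mathbb R^{\tau_m})$, and $\Psi_t(\bar{\mathbf H})$ is the exact posterior probability of $\tau_i=t$. The coordinates of $\mathbf H$ are independent, so Fourier inversion gives
$$\mathbb E^J_\eta\Psi_t(\mathbf H)-\Psi_t(\bar{\mathbf H})=\int\widehat\Psi_t(\omega)e^{\mathrm i\omega\cdot\bar{\mathbf H}}\Big(\prod_r\mathbb E^J_\eta e^{\mathrm i\omega_r(H_{i,r}-\bar H_{i,r})}-1\Big)d\omega .$$
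The norm $[\cdot]$ is submultiplicative and $\widehat\Psi_t$ decays faster than any power. By (6.5), the left side therefore has norm at most $C/J$. This controls the law of $\tau_i$.

Given $\tau_i=t$, the law of $\beta_i$ is $\Pi^J_{\eta,i,t}(\beta_{0,i},\cdot)$. By Lemma 6.1, it contributes an error of norm $O(\gamma^J)$. Finally, $S_\eta$ is a sum over $i$ of functions of the stated form. ∎

### 6.2. The mean field

Define
$$\begin{aligned}L(s;\eta)=\sum_t\Big\{&\log\nu(\rho_t,\theta_t)+s_{0,t}\log\rho_t+\alpha_t^Ts_{1,t}-\tfrac12\alpha_t^Ts_{2,t}\alpha_t\\&-\tfrac12\big(\operatorname{tr}(\Gamma_t^{-1}s_{3,t})+s_{0,t}\log\det\Gamma_t\big)-\tfrac12\big(s_{4,t}/\sigma_t^2+|\Lambda|s_{0,t}\log\sigma_t^2\big)\Big\},\end{aligned}$$
omitting the last bracket when the variances are fixed. This function is affine in $s$, and direct differentiation gives $\nabla l_c(\eta)=(\nabla_\eta L)(S_\eta;\eta)$.

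In the variables $(\rho_t,\alpha_t,\sigma_t^{-2},\Gamma_t^{-1})$, the function $L(s;\cdot)$ has a negative definite Hessian. Its only critical point is $\hat\eta(s)$. Thus $M(s)=(-\nabla_\eta^2L(s;\hat\eta(s)))^{-1}$ is positive definite. Differentiating $\nabla_\eta L(s;\hat\eta(s))=0$ and using $\nabla l=\mathbb E_\eta\nabla l_c$, we obtain, at $\eta=\hat\eta(s)$,
$$D\hat\eta(s)(S_\eta-s)=M(s)\nabla l_c(\eta),\qquad D\hat\eta(s)h(s)=M(s)\nabla l(\eta).\tag{6.6}$$
Hence $w=-l\circ\hat\eta$ satisfies
$$\langle\nabla w,h\rangle=-\nabla l^TM\,\nabla l.\tag{6.7}$$
If $\eta^*$ is critical and $s^*=\bar S(\eta^*)$, then $\nabla_\eta L(s^*;\eta^*)=0$. So $\hat\eta(s^*)=\eta^*$ and $h(s^*)=0$.

**Lemma 6.3.** *Let $\eta^*$ be critical and $A=Dh(s^*)$. If $\eta^*$ is a nondegenerate local maximum, all eigenvalues of $A$ are negative. If $\eta^*$ is a strict saddle, there is a linear form $\phi$ with $\phi A=\lambda\phi$, $\lambda>0$, such that $\phi(S_{\eta^*}-s^*)$ has positive variance under $\mathbb E_{\eta^*}$.*

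*Proof.* Put $E=D\hat\eta(s^*)$, $M=M(s^*)$ and $\mathsf H=\nabla^2l(\eta^*)$. Differentiating (6.6) gives $EA=M\mathsf HE$. Moreover $E$ is onto and $A=-\mathrm{Id}$ on $\ker E$. Every eigenvalue of $A$ is therefore $-1$ or an eigenvalue of $M\mathsf H$, which is similar to $M^{1/2}\mathsf HM^{1/2}$. This proves the first claim.

At a strict saddle, take $v\ne0$ with $M\mathsf Hv=\lambda v$, $\lambda>0$, and set $\phi=v^TM^{-1}E$. Then $\phi A=\lambda\phi$, and $\phi(S_{\eta^*}-s^*)=\partial_vl_c$ by (6.6). Louis' identity [15] reads
$$0<v^T\mathsf Hv=\mathbb E_{\eta^*}\partial_v^2l_c+\operatorname{Var}_{\eta^*}(\partial_vl_c).\tag{6.8}$$
With fixed variances, the first term on the right equals $-v^TM^{-1}v<0$, so the variance is positive.

With estimated variances, write $v=(\dot\rho_t,\dot\alpha_t,\dot\sigma_t^2,\dot\Gamma_t)_t$. The first term now also contains mixed derivatives in $(\alpha_t,\sigma_t^2)$, which vanish if $I_{\dot\alpha_t}=0$. Suppose that $\partial_vl_c$ is almost surely constant. We show that $I_{\dot\alpha_t}=0$ for all $t$, which contradicts (6.8).

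Fix $i,t$ and put $r=\dot\sigma_t^2/\sigma_t^2$. On $\{\tau_i=t\}$, the dependence of $\partial_vl_c$ on $\beta=\beta_i$ is through a quadratic form plus the bounded function $\sigma_t^{-2}\sum_u\varphi_u(x_u-z_\beta(x_u))$, where
$$\varphi_u=y_i(u)\,I_{\dot\alpha_t-r\alpha_t}-I_{\alpha_t}I_{\dot\alpha_t-r\alpha_t/2}.$$
The posterior has full support, so the quadratic form vanishes and the bounded function is constant.

By (A0), the vectors $(K_g(x_u,x_{g,j}))_j$, $u\in\Lambda$, are pairwise non-proportional. Indeed, proportionality for $u\ne u'$ would make $(x_u-x_{u'})\cdot x_{g,j}$ independent of $j$. We can therefore keep $z_\beta(x_u)$ at any prescribed value while sending every other $z_\beta(x_{u'})$ to infinity. Since each $\varphi_u$ vanishes at infinity, each $\varphi_u$ is identically zero.

Subtracting these identities for two different grey levels gives $I_{\dot\alpha_t}=rI_{\alpha_t}$. It follows that $rI_{\alpha_t}^2=0$, and so $I_{\dot\alpha_t}=0$. ∎

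### 6.3. Stability and localisation

We use the level-crossing method for stochastic approximation, as in [7, 21].

The variances in (3.1) are bounded below on $\mathcal S$, so $S_1$ and $S_2$ are bounded. For $C_0$ large enough, all the $s_k$ and $\bar s_k$ thus belong to the convex set
$$\mathcal S_a=\{s\in\mathcal S:\ |s_{1,t}|+|s_{2,t}|\le C_0\text{ for all }t\}.$$
The sets $\mathcal S_a\cap\{w\le c\}$ are compact, since $s_3$ and $s_4$ are bounded in terms of $\hat\eta(s)$. The critical values of $-l$ form a closed set, which is null by Sard's theorem. Call an interval $[a,b]$ with $a<b$ *regular* if it contains none of them.

Fix a compact set $\mathcal Q\subset\mathcal S_a$. Let $\chi_j=\mathbf 1_{\{s_{j-1}\in\mathcal Q\}}$ and
$$\Omega_m=\sup_{m<k\le k'}\Big(\Big|\sum_{j=k}^{k'}\chi_j\Delta_je_j\Big|+\Big|\sum_{j=k}^{k'}\chi_j\Delta_j\langle\nabla w(s_{j-1}),e_j\rangle\Big|\Big)+\Big(\sum_{j>m}\chi_j|\bar s_j-s_{j-1}|^2\Big)^{1/2}.$$
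Proposition 6.2 and Doob's inequality give $\mathbb E\Omega_m^2\le C\sum_{j>m}\Delta_j^2$, uniformly in $(J_k)$. In particular $\Omega_m\downarrow0$ almost surely.

Suppose that $\Omega_m\le1$, that $m\le k<k'$, that $s_k,\dots,s_{k'-1}\in\mathcal Q$, and that no truncation occurs strictly between $k$ and $k'$. Taylor's formula, (6.7) and Proposition 6.2 give
$$w(\bar s_{k'})-w(s_k)\le-\sum_{k<j\le k'}\Delta_j\Big(c|\nabla l(\eta_{j-1})|^2-\frac C{J_j}\Big)+C\Omega_m,\tag{6.9}$$
$$|\bar s_{k'}-s_k|\le C\sum_{k<j\le k'}\Delta_j+\Omega_m.\tag{6.10}$$

**Lemma 6.4.** *For each regular interval $[a,b]$ there are $J'$ and $\omega'>0$ with the following property. If $\Omega_m\le\omega'$ and $J_j\ge J'$ for $j>m$, then no untruncated stretch of trajectory after time $m$, lying in $\mathcal Q$ except possibly for its endpoint $\bar s_{k'}$, goes from $\{w<a\}$ to $\{w>b\}$.*

*Proof.* On $\mathcal Q\cap\{a\le w\le b\}$ the function $|\nabla l\circ\hat\eta|$ is bounded away from zero. So the brackets in (6.9) are nonnegative there if $J'$ is large. One step changes $w$ by at most $C\Omega_m$. Apply (6.9) from just after the last visit to $\{w<a\}$ until the first visit to $\{w>b\}$. It gives $b\le a+2C\Omega_m$, which is false for small $\omega'$. ∎

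Take a regular interval with $a>\max_{\mathcal K_0}w$, and $\mathcal Q=\mathcal S_a\cap\{w\le b\}$. Let $\kappa\ge1$ be such that $\mathcal Q\subset\mathcal K_\kappa$. The $\kappa$-th truncation occurs at a time at least $\kappa$, and a further one requires a crossing of $[a,b]$. Hence, provided $J_j\ge J'$ for $j>\kappa$,
$$\mathbb P\big(\sup_k\kappa_k>\kappa\big)\le\mathbb P(\Omega_\kappa>\omega')\le C\sum_{j>\kappa}\Delta_j^2.\tag{6.11}$$

From now on fix $\kappa$, and put $\mathcal Q=\mathcal K_\kappa\cap\mathcal S_a$ and $\underline J=\liminf J_k$. We work on the event $\{\sup_k\kappa_k\le\kappa\}$. There $s_k\in\mathcal Q$ for all $k$, and $R_k=\sum_{j>k}\Delta_je_j\to0$ almost surely.

**Lemma 6.5.** *For every $\delta>0$ there is $J(\kappa,\delta)$ such that, if $\underline J\ge J(\kappa,\delta)$, then almost surely on this event*
$$\limsup w(s_k)-\liminf w(s_k)\le\delta,\qquad\limsup|\nabla l(\eta_k)|\le\delta.$$
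*Moreover, for all critical points $\eta^*\in\hat\eta(\mathcal Q)$,*
$$\limsup|s_k-s^*|\le C\big(\limsup|\eta_k-\eta^*|+1/\underline J\big).\tag{6.12}$$

*Proof.* Choose finitely many regular intervals such that every open subinterval of $[\min_{\mathcal Q}w,\max_{\mathcal Q}w]$ of length $\delta$ contains one of them. Lemma 6.4 gives the first bound.

Suppose that $|\nabla l(\eta_k)|>\delta$ at a late time $k$. By (6.10), there is a deterministic $T=T(\kappa,\delta)>0$ such that $|\nabla l|\ge\delta/2$ until the sum of the subsequent steps exceeds $T$. For large $\underline J$, (6.9) shows that $w$ decreases over this stretch by at least $cT\delta^2/8-C\Omega_k$. The first bound, applied with $cT\delta^2/16$ in place of $\delta$, shows that this happens only finitely often.

Finally, $s'_k=s_k-s^*+R_k$ satisfies, for large $k$,
$$s'_k=(1-\Delta_k)s'_{k-1}+\Delta_k\big(\bar S(\eta_{k-1})-\bar S(\eta^*)+b_{J_k}(\eta_{k-1})+R_{k-1}\big).$$
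Since $\sum\Delta_k=\infty$, this gives (6.12). ∎

### 6.4. End of the proof

Near a critical point $\eta^*$, put $X_k=s_k-s^*$. In the absence of truncation, (6.1) takes the form (4.1) with
$$g_k(X)=h(s^*+X)-AX+b_{J_k}(\hat\eta(s^*+X)).$$
By Proposition 6.2, on the open ball $\mathcal B$ centred at $0$ with small radius $\delta$,
$$\operatorname{Lip}(g_k)\le C(\delta+1/J_k),\qquad|g_k(0)|\le C/J_k.\tag{6.13}$$

*Strict saddles.* Take $\phi$ from Lemma 6.3. The images are simulated independently, so the conditional variance of $\phi(e_k)$ is a sum of $n$ variances. Proposition 6.2 applies to their first and second moments. By continuity in $\eta$, the moment conditions of Theorem 4.1 therefore hold, with fixed $c_1$ and $C_1$, for all small $\delta$ and large $J_k$.

By (6.13), we can then choose $\delta$ and a threshold for $\underline J$ so that Theorem 4.1 applies. Above that threshold, almost surely, no trajectory with finitely many truncations eventually stays in $s^*+\mathcal B$.

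*Proof of (i).* The first sentence follows from (6.11) and Lemma 6.5, applied for all integers $\kappa$ and rational $\delta$. Countably many of the open balls $s^*+\mathcal B$ just constructed cover the points $s^*$ associated with all strict saddles. If $\eta_k$ converges to a strict saddle, then (6.12) shows that $s_k$ eventually stays in one of these balls. This has probability zero.

*Proof of (ii) and (iii).* Let $l$ be Morse, so that $\hat\eta(\mathcal Q)$ contains finitely many critical points. For small $\delta'$, the set $\{\eta\in\hat\eta(\mathcal Q):|\nabla l|\le\delta'\}$ lies in arbitrarily small disjoint balls around them. Also $|\eta_k-\eta_{k-1}|\to0$. Given $\delta>0$, Lemma 6.5 therefore shows that for large $\underline J$ one of these points satisfies $\limsup|s_k-s^*|\le\delta/2$. For small $\delta$ and large $\underline J$, it is almost surely not a strict saddle. So it is a nondegenerate local maximum.

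At such a point, use Lemma 6.3 and (6.13), decreasing $\delta$ and increasing the threshold if necessary. In a suitable Euclidean norm, $X\mapsto X+\Delta_k(AX+g_k(X))$ is then $(1-c\Delta_k)$-Lipschitz on $\mathcal B$ for large $k$. Put $X_k'=X_k+R_k$. For every $X^\circ\in\mathcal B$ and large $k$,
$$|X_k'-X^\circ|\le(1-c\Delta_k)|X'_{k-1}-X^\circ|+\Delta_k\big(|AX^\circ+g_k(X^\circ)|+C|R_{k-1}|\big).\tag{6.14}$$

If $J_k\to\infty$, take $X^\circ=0$. Then $s_k\to s^*$, and letting $\kappa\to\infty$ proves the convergence in (ii).

If $J_k\equiv J$, then $g_k=g$ does not depend on $k$. For small $\delta$ and large $J$, (6.13) shows that $-A^{-1}g$ is a contraction of the closed ball of radius $\delta/2$. Its fixed point $X^\circ$ satisfies $|X^\circ|\le C/J$, and (6.14) gives $X_k\to X^\circ$. Choosing $\kappa$ first, so that the right side of (6.11) is at most $\varepsilon$, proves (iii).

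For the rate, fix a local maximum and a large $m$. Let $u_k$ be the expectation of $|X_k|^2$ restricted to the event that $X_m,\dots,X_k\in\mathcal B$ and that no truncation occurs in $(m,k]$. The Lipschitz bound above and the centring of $e_k$ give
$$u_k\le(1-c\Delta_k)u_{k-1}+C\Delta_k(\Delta_k+J_k^{-2}).$$
Since $a<1$, induction gives $u_k=O(k^{-a}+k^{-2b})$. Almost every trajectory stays in $\mathcal B$ without truncation after time $m$ for one of the countably many pairs $(\eta^*,m)$. Markov's inequality then gives the stated rate in probability. ∎

## 7. Proof of Theorem 4.3

We use the parametric form of Sard's theorem: if $0$ is a regular value of a smooth map $(\eta,c)\mapsto\Phi(\eta,c)$, then it is a regular value of $\Phi(\cdot,c)$ for almost every $c$.

Part (b) is the usual argument by generic perturbation. Take $\Phi=\nabla l$, and let $c$ be the listed hyper-parameters. Variations of $\mu_{p,t}$, $\sigma_{0,t}^2$ and $\Sigma_{g,t}$ change the corresponding blocks of $\Phi$ by
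$$\Sigma_p^{-1}\dot\mu_{p,t},\qquad\frac{a_p\dot\sigma_{0,t}^2}{2\sigma_t^4},\qquad\frac{a_g}2\Gamma_t^{-1}\dot\Sigma_{g,t}\Gamma_t^{-1}.$$
Variations of the $a_{\rho,t}$ add the linear form $\dot\rho\mapsto\sum_t\dot a_{\rho,t}\dot\rho_t/\rho_t$. Thus $\partial_c\Phi$ is onto, and (b) follows.

In part (a) only the data vary, and $l$ keeps its symmetry under relabelling. We first prove an identifiability property of the model, and then treat coinciding components separately.

### 7.1. The deformed templates form an immersed manifold

The following dimension count is due to Sontag [20].

**Lemma 7.1.** *Let $\mathcal Z$ be a manifold of dimension less than $N$, and let $\psi:\mathcal Z\times\mathbb R^r\to\mathbb R^{r'}$ be smooth. Suppose that each $\psi(z,\cdot)$ is real analytic and not identically zero. Then, for almost every $(x_1,\dots,x_N)$, no $z$ satisfies $\psi(z,x_i)=0$ for all $i$.*

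*Proof.* Suppose that $\psi(z,x_i)=0$ for all $i$. Each zero has finite order. So some partial derivative $\psi_i$ in $x$ of a component of $\psi$, possibly of order zero, satisfies $\psi_i(z,x_i)=0$ and $\nabla_x\psi_i(z,x_i)\ne0$. For each of the countably many choices of $(\psi_i)_i$, these conditions define a submanifold of $\mathcal Z\times\mathbb R^{rN}$ of codimension $N$. Its dimension is less than $rN$, so its projection on $\mathbb R^{rN}$ is null. ∎

**Lemma 7.2.** *Under (G) and either condition on the pixels in Theorem 4.3(a), $|\Lambda|>k_p+2k_g$ and $(\alpha,\beta)\mapsto K^\beta\alpha$ is an injective immersion on $\{\alpha\ne0\}$.*

*Proof.* We first consider the whole image $F_{\alpha,\beta}(x)=I_\alpha(x-z_\beta(x))$, $x\in\mathbb R^2$. Put $\mathsf g_p(x)=e^{-|x|^2/2\sigma_p^2}$ and $\mathsf g_g(x)=e^{-|x|^2/2\sigma_g^2}$. Then $I_\alpha=\mathsf g_pE_\alpha$ and $z_\beta=\mathsf g_gZ_\beta$, where $E_\alpha$ and $Z_\beta$ are linear combinations of real exponentials $e^{\omega\cdot x}$. They depend linearly and injectively on $\alpha$ and $\beta$. As $|x|\to\infty$, Taylor's formula gives
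$$F_{\alpha,\beta}/\mathsf g_p=E_\alpha+\mathsf g_g\,W_\alpha\cdot Z_\beta+O(\mathsf g_g^2e^{C|x|}),\qquad W_\alpha=\sigma_p^{-2}xE_\alpha-\nabla E_\alpha .$$
A nonzero finite sum of polynomials times real exponentials cannot be $O(e^{-c|x|^2})$, because one term dominates along a generic ray. So $F_{\alpha,\beta}=F_{\alpha',\beta'}$ implies first $\alpha=\alpha'$, and then $W_\alpha\cdot Z_{\beta-\beta'}=0$. The terms of polynomial degree one give $E_\alpha Z_{\beta-\beta'}=0$. Hence $\beta=\beta'$ if $\alpha\neq0$.

The derivative in the direction $(\dot\alpha,\dot\beta)$ is
$$\dot F=I_{\dot\alpha}(x-z_\beta)-\nabla I_\alpha(x-z_\beta)\cdot z_{\dot\beta}.$$
It satisfies $\dot F/\mathsf g_p=E_{\dot\alpha}+O(\mathsf g_ge^{C|x|})$. When $\dot\alpha=0$, it satisfies $\dot F/\mathsf g_p=\mathsf g_gW_\alpha\cdot Z_{\dot\beta}+O(\mathsf g_g^2e^{C|x|})$. By the same argument, $\dot F=0$ and $\alpha\ne0$ imply $(\dot\alpha,\dot\beta)=0$.

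It remains to show that none of the nonzero analytic functions $F_{\alpha,\beta}-F_{\alpha',\beta'}$ and $\dot F$ vanishes at all the pixels. Each of these two families has $2(k_p+2k_g)$ parameters, so Lemma 7.1 settles the case of generic locations.

For product grids, regard the landmarks and widths as further parameters. Both families are definable in the real exponential field, which is o-minimal by Wilkie's theorem [23]. In an o-minimal structure, the members of a definable family of subsets of a line are unions of a uniformly bounded number of points and intervals [22]. By analyticity, there is thus $N_0=N_0(k_p,k_g)$ such that any of our functions with $N_0$ zeros on a line vanishes on that line.

A function vanishing on the grid then vanishes on $N_0$ horizontal lines, hence on every vertical line, hence everywhere. We enlarge $N_0$ so that $N_0^2>k_p+2k_g$. ∎

### 7.2. Identifiability at second order

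We use the following fact.

**(F)** If $\sum_jG_{\sigma_j}*T_j=0$, where the $\sigma_j$ are distinct and the $T_j$ are compactly supported distributions, then every $T_j$ is zero.

To see this, let $\sigma_1$ be the smallest. Dividing Fourier transforms gives $T_1=-\sum_{j>1}G_{(\sigma_j^2-\sigma_1^2)^{1/2}}*T_j$. So $T_1$ is analytic and compactly supported, and it vanishes. Induction completes the argument.

The next lemma is a variant of strong identifiability in the sense of Chen [8].

**Lemma 7.3.** *Assume (G) and the conclusion of Lemma 7.2. Let $\theta_1,\dots,\theta_r$ be distinct, with $\alpha_j\ne0$. Suppose that*
$$\partial_v^2f_{\theta_1}+\sum_j\big(c_jf_{\theta_j}+\partial_{v_j}f_{\theta_j}\big)$$
*is a finite sum of functions $G_\sigma*T$ with $T$ supported at the origin. Then $v=0$, and $v_j=0$ and $c_j=0$ for all $j$.*

*Proof.* Write $v=(\dot\alpha,\dot\sigma^2,\dot\Gamma)$ and $v_j=(\dot\alpha_j,\dot\sigma_j^2,\dot\Gamma_j)$. We have $f_\theta=G_\sigma*m_{\alpha,\Gamma}$, where $m_{\alpha,\Gamma}$ is the law of $K^\beta\alpha$ for $\beta\sim N_\Gamma$. This law has compact support. By the heat equation, $\partial_v$ acts under the convolution as $\frac12\dot\sigma^2\triangle+\partial_{(\dot\alpha,\dot\Gamma)}$, where $\triangle$ is the Laplacian of $\mathbb R^\Lambda$. By (F), the relation splits into one identity between distributions for each value of the variance.

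Fix such a value, and a template $\alpha^0$ occurring with it. Each coordinate of $K^\beta\alpha^0$ is a nonzero analytic function of $\beta$. So we can choose $\beta^0$ such that all coordinates of $y^0=K^{\beta^0}\alpha^0$ are nonzero.

Suppose that $K^{\beta_k}\alpha_j\to y^0$. Since $I_{\alpha_j}$ vanishes at infinity, each $z_{\beta_k}(x_u)$ stays bounded. The linear map $\beta\mapsto(z_\beta(x_u))_u$ is injective by Lemma 7.2, so $(\beta_k)$ is bounded. The injectivity in Lemma 7.2 then gives $\alpha_j=\alpha^0$ and $\beta_k\to\beta^0$.

Consequently, test functions supported near $y^0$ see only the indices $j$ with $\alpha_j=\alpha^0$, and only values of $\beta$ near $\beta^0$. They do not see the origin. The matrices $\Gamma_j$ of these indices are distinct. If $j=1$ is not among them, ignore the terms containing $v$ below.

By Lemma 7.2 there are local coordinates $(a,b,\zeta)$ near $y^0$, with $\zeta$ of positive dimension, in which $K^\beta\alpha$ is the point $(\alpha,\beta,0)$. Also, distinct Gaussian densities $N_{\Gamma_j}$ are linearly independent over the polynomials on any open set. This follows from analyticity and a comparison of their decay along a generic ray.

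Let $\chi$ be an arbitrary test function supported near $y^0$. We apply the identity to five functions in turn.

1. On $\zeta_1^4\chi$, only the term $\frac14(\dot\sigma^2)^2\triangle^2m_{\alpha_1,\Gamma_1}$ contributes. Hence $\dot\sigma^2=0$.
2. On $\zeta_1^2\chi$, only the remaining Laplacians contribute, because varying $\alpha$ and $\Gamma$ keeps $\zeta=0$. We get $\sum_j\dot\sigma_j^2N_{\Gamma_j}=0$ near $\beta^0$. Hence every $\dot\sigma_j^2$ is zero.
3. On $|a-\alpha^0|^2\chi$, we get $|\dot\alpha|^2N_{\Gamma_1}=0$. Hence $\dot\alpha=0$.
4. On the coordinates of $(a-\alpha^0)\chi$, we get $\sum_j\dot\alpha_jN_{\Gamma_j}=0$. Hence every $\dot\alpha_j$ is zero.
5. On $\chi$, we get $\partial_{\dot\Gamma}^2N_{\Gamma_1}+\sum_j(c_j+\partial_{\dot\Gamma_j})N_{\Gamma_j}=0$. The polynomial multiplying $N_{\Gamma_1}$ has quartic part $\frac14(\beta^T\Gamma_1^{-1}\dot\Gamma\Gamma_1^{-1}\beta)^2$, so $\dot\Gamma=0$. The quadratic parts then give $\dot\Gamma_j=0$, and the constant parts give $c_j=0$. ∎

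### 7.3. Nondegeneracy of the critical points

The critical equations have two elementary consequences. First, $\sum_if_{\theta_t}(y_i)/q_\eta(y_i)+a_\rho/\rho_t$ does not depend on $t$, so $\theta_t=\theta_{t'}$ implies $\rho_t=\rho_{t'}$. Second, if $\alpha_t=0$ then $f_{\theta_t}$ does not depend on $\Gamma_t$, so $\Gamma_t=\Sigma_g$.

Choose a partition of $\{1,\dots,\tau_m\}$ into classes, and declare some of the classes *null*. Let $\mathcal X$ be the set of parameters such that:

* $(\rho_t,\theta_t)$ is constant on each class;
* different classes have different values of $\theta_t$;
* $(\alpha_t,\Gamma_t)=(0,\Sigma_g)$ on the null classes, and $\alpha_t\ne0$ on the others.

Each nonempty $\mathcal X$ is open in an affine space, whose direction we denote by $T\mathcal X$. These finitely many sets contain all critical points, so it suffices to treat one of them.

*Step 1: directions along $\mathcal X$.* If there is no null class, put $\mathcal V=T\mathcal X$. Otherwise put $\mathcal V=T\mathcal X\oplus\mathbb Rv_0$, where $v_0$ moves one null template in the direction $\mathbf 1=(1,\dots,1)$. We claim that
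$$\partial_vq_\eta\not\equiv0\qquad\text{for }\eta\in\mathcal X,\ v\in\mathcal V\setminus\{0\}.$$
Suppose that $\partial_vq_\eta\equiv0$. Lemma 7.3, without its second-order term, shows that $v$ vanishes on the classes that are not null. The null classes have distinct variances, so (F) separates them. Within one of them, the weight, the variance and $v_0$ contribute nonzero multiples of $\delta_0$, $\triangle\delta_0$ and $\bar y\cdot\nabla\delta_0$ respectively. Here $\bar y=\int K^\beta\mathbf 1\,N_{\Sigma_g}(\beta)d\beta$ has positive entries. These three distributions are linearly independent, so $v=0$ and the claim holds.

Since $\int\partial_vq_\eta=0$, the function $\partial_vq_\eta/q_\eta$ is not constant. Apply Lemma 7.1 to its gradient in $y$, with parameter $(\eta,v)$, $|v|=1$. This parameter has dimension at most $2d-1<n$. For almost every $\mathbf y$, the derivative in $\mathbf y$ of
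$$\Phi(\eta,\mathbf y)=Dl(\eta)|_{\mathcal V}$$
is therefore onto at every $\eta\in\mathcal X$. Apply the parametric Sard theorem on the open set where this derivative is onto. We find that, for almost every $\mathbf y$, zero is a regular value of $\Phi(\cdot,\mathbf y)$ on $\mathcal X$.

If there is a null class, then $\dim\mathcal V>\dim\mathcal X$, and this means that $\mathcal X$ contains no critical point. Otherwise it means that $l|_{\mathcal X}$ is Morse. This finishes the proof when all classes are singletons.

*Step 2: directions that split a class.* Suppose there is no null class, and let $\eta\in\mathcal X$. For a class $\mathcal C$ with at least two elements, let $\mathcal N_{\mathcal C}$ be the space of variations $(v_t)_{t\in\mathcal C}$, $v_t=(\dot\rho_t,\dot\theta_t)$, with $\sum_tv_t=0$.

The full tangent space is the direct sum of $T\mathcal X$ and the $\mathcal N_{\mathcal C}$. The permutations of $\mathcal C$ preserve $l$, fix $\eta$ and the other summands, and average every element of $\mathcal N_{\mathcal C}$ to zero. Hence $\nabla^2l(\eta)$ is block diagonal for this decomposition.

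Let $(\rho,\theta)$ be the common parameter of $\mathcal C$. The first derivative of $q_\eta$ vanishes on $\mathcal N_{\mathcal C}$. So the Hessian on this space is $\sum_{t\in\mathcal C}B(\eta,\mathbf y,v_t)$, where, for $v=(\dot\rho,\dot\theta)$,
$$B(\eta,\mathbf y,v)=\sum_i\frac{2\dot\rho\,\partial_{\dot\theta}f_\theta(y_i)+\rho\,\partial_{\dot\theta}^2f_\theta(y_i)}{q_\eta(y_i)}+\partial_v^2\log\nu(\rho,\theta).$$
This block is a direct sum of $|\mathcal C|-1$ copies of the quadratic form $B(\eta,\mathbf y,\cdot)$. It remains to show that, for almost every $\mathbf y$, this form is nondegenerate at the critical points.

By the implicit function theorem, the nondegenerate critical points of $l|_{\mathcal X}$ lie on countably many analytic branches $\mathbf y\mapsto\eta(\mathbf y)$, each defined on an open ball. Along a branch, the determinant of $B$ is analytic. Its zero set is null unless it vanishes identically.

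Suppose that it vanishes identically. On a smaller ball the rank of $B$ is constant, and there is a smooth unit vector $v(\mathbf y)=(\dot\rho,\dot\theta)$ in its kernel. We have $\dot\theta\ne0$, since otherwise $B=-a_\rho\dot\rho^2/\rho^2\ne0$.

Differentiate the identity $B(\eta(\mathbf y),\mathbf y,v(\mathbf y))=0$. The derivative in $v$ vanishes because $v$ is in the kernel. Thus
$$\partial_{\mathbf y}B+\partial_\eta B\,\partial_{\mathbf y}\eta=0.\tag{7.1}$$
Define $v'\in T\mathcal X$ by $\nabla^2l(v',\cdot)=-\partial_\eta B$ on $T\mathcal X$. Differentiating the critical equation gives
$$\nabla^2l(v',\partial_{\mathbf y}\eta)+\partial_{\mathbf y}\partial_{v'}l=0.$$
So (7.1) becomes $\partial_{\mathbf y}(B+\partial_{v'}l)=0$, where $\eta$, $v$ and $v'$ are held fixed. Equivalently, every $y_i$ is a critical point of
$$\psi_{\eta,v,v'}=\frac{\rho\,\partial_{\dot\theta}^2f_\theta+2\dot\rho\,\partial_{\dot\theta}f_\theta+\partial_{v'}q_\eta}{q_\eta}.$$
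By Lemma 7.3, this function is not constant for any $\eta\in\mathcal X$, $v'\in T\mathcal X$ and unit $v$ with $\dot\theta\ne0$.

Let $d_\theta$ be the number of free coordinates of $\theta$. These triples form a manifold of dimension $2\dim\mathcal X+d_\theta$. This is less than $2d\le n$, because $\dim\mathcal X\le d-d_\theta-1$. By Lemma 7.1, the data sets for which all the $y_i$ are critical points of one such function form a null set. But we have just found a ball of such data sets. This contradiction completes the proof. ∎

## 8. Conclusion and discussion

The algorithm of Allassonnière and Kuhn was known to approach the critical set of the posterior density, provided that this set is suitably bounded. We have shown that, without that proviso and under their conditions on $\Delta_k$ and $J_k$, it generically converges to a nondegenerate local maximum. We have also bounded the error caused by keeping the auxiliary chains at a fixed length.

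With fixed variances, the proofs of Theorems 4.2 and 4.3(b) use no property of $\beta\mapsto K^\beta$ other than boundedness and measurability. They therefore apply to three-dimensional images, and to diffeomorphisms parametrised by a finite-dimensional Gaussian vector.

The results have two limits. The maximum reached is local, and we do not claim that it is the MAP estimator. Moreover, Theorem 4.3(a) needs $n\ge2d$, and its constant $N_0$ is not explicit. Small training sets such as those in the experiments of [2] are covered by Theorem 4.2(i), and by Corollary 4.4 after a perturbation of the hyper-parameters. We do not know whether a common prior gives a Morse posterior for almost every data set of every size.
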